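# A Short Proof of the FPTAS for Partially-Ordered Knapsack on 2-Dimensional Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *partially-ordered knapsack* problem (POK) asks for a heaviest precedence-closed set of items that fits in a knapsack. Kolliopoulos and Steiner proved that on 2-dimensional orders with $n$ items it has an FPTAS with running time $O(n^4/\varepsilon)$. We give a short proof of this theorem. The algorithm is the textbook take-or-leave recurrence for Knapsack with one extra index, a height up to which all remaining items must be taken. The same recurrence yields both of their pseudopolynomial algorithms. In a separate section, which the proof does not need, we use the form of the recurrence to reduce the running time of the FPTAS to $O(n^2\log n\,(\log n+1/\varepsilon))$.

## 1 Introduction

Let $P=(N,\prec)$ be a poset on $n$ elements, called *jobs*. An *ideal* is a set of jobs that contains all predecessors of each of its members. In an instance of POK, each job $j$ has a weight $w_j\ge 0$ and a processing time $p_j\ge 0$, and there is a capacity $b\ge 0$. For any function $g$ on $N$ we write $g(S)=\sum_{j\in S}g_j$, and we put $W=w(N)$. An ideal $I$ is *feasible* if $p(I)\le b$. The task is to find a feasible ideal of largest weight, and we denote that weight by $\mathrm{OPT}$.

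The poset is *2-dimensional* if it is the intersection of two linear orders $L_1,L_2$, possibly equal. Given the order relation of such a poset, a pair $L_1,L_2$ can be computed in $O(n^2)$ time [7], so we regard the pair as part of the input. We use no other outside result. Running times count arithmetic operations and comparisons at unit cost.

Johnson and Niemi [4] showed that POK is strongly NP-hard in general and has an FPTAS on trees. The main theorem of Kolliopoulos and Steiner [5, Theorem 2.3] says that on every 2-dimensional order a feasible ideal of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found in $O(n^4/\varepsilon)$ time. For integer data they also give exact algorithms with running times $O(n^2W)$ and $O(n^2b)$. We prove all three statements.

**The earlier proof.** The argument in [5] is the only earlier proof we know. It classifies ideals by their last job $k$, removes the principal ideal $B_k$, and passes to the subposet $\overline B_k$ of earlier jobs incomparable to $k$. Repeating this step produces two more families of sets, $C_{kj}$ and $\overline C_{kj}$. A structural identity, $\overline C_{kj}=\overline B_j$, then shows that the recursion closes at the second level. The algorithm tabulates the weights and processing times of all the $B_k$ and $C_{kj}$, and evaluates two recurrences, each a minimum of up to $n$ terms.

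**The present proof.** We decide one job at a time, from last to first in $L_1$. When a job is taken we do not remove its predecessors. We only record that they must be taken when their turn comes. Among the undecided jobs, these predecessors form an initial segment of $L_2$. A union of initial segments is again one, so a single number records all outstanding obligations.

This gives one recurrence with at most two terms, and its correctness is read off from the definition of an ideal. The four families of auxiliary sets, the structural identity, the second level of recursion and the tabulation all disappear. The passage from the dynamic program to the FPTAS is the standard rounding of Ibarra and Kim [3] and Lawler [6], as it is in [5].

**Related work.** The take-or-leave recurrence is Bellman's [1]. Solving POK along a well-chosen linear extension goes back to the left-right method for trees in [4]. Steiner [9] used the two linear orders to label and enumerate the ideals of a 2-dimensional poset. Our extra index has a close relative in Ueckerdt's algorithm for generating ideals [11, Lemma 4.1], where the lowest omitted element in the second order determines which elements can be added. For planar point sets without a capacity constraint, optimal ideals are found by sweeping dynamic programs in the literature on isotonic regression. See Spouge, Wan and Wilbur [8], and Stout [10], who accelerates the sweep with a balanced tree.

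Section 2 contains the entire proof. Section 3 shows that the new recurrence also admits a faster implementation.

## 2 The proof for 2-dimensional orders

### 2.1 A take-or-leave recurrence

Number the jobs $1,\dots,n$ along $L_1$. Let the *height* $y_i\in\{1,\dots,n\}$ of job $i$ be its position in $L_2$. Then

$$\text{the predecessors of } i \text{ are exactly the jobs } j<i \text{ with } y_j\le y_i. \tag{1}$$

To treat all three algorithms at once, give each job $j$ an integer *size* $a_j\ge0$ and a real *cost* $c_j$. For $0\le i,h\le n$, let $\mathcal F_i(h)$ be the family of ideals $I\subseteq\{1,\dots,i\}$ that contain every job $j\le i$ of height at most $h$. For an integer $x$ put

$$f_i(h,x)=\min\{c(I)\mid I\in\mathcal F_i(h),\ a(I)=x\},$$

where $\min\emptyset=+\infty$. Thus $f_0(h,0)=0$, $f_0(h,x)=+\infty$ for $x\ne0$, and $f_i(h,x)=+\infty$ for $x<0$. The family $\mathcal F_n(0)$ consists of all ideals of $P$.

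**Lemma 2.1** *For $1\le i\le n$, $0\le h\le n$ and every integer $x$,*

$$f_i(h,x)=\begin{cases} c_i+f_{i-1}(h,\,x-a_i) & \text{if } h\ge y_i,\\[2pt] \min\{\,f_{i-1}(h,x),\ \ c_i+f_{i-1}(y_i,\,x-a_i)\,\} & \text{if } h<y_i.\end{cases} \tag{2}$$

*Proof.* Every member of $\mathcal F_i(h)$ has the form $J$ or $J\cup\{i\}$ with $J\subseteq\{1,\dots,i-1\}$.

*Leaving $i$.* By definition, $J\in\mathcal F_i(h)$ if and only if $h<y_i$ and $J\in\mathcal F_{i-1}(h)$.

*Taking $i$.* By (1), $i$ precedes no job of $J$, and $J\cup\{i\}$ is an ideal if and only if $J$ is an ideal containing every $j<i$ of height at most $y_i$. Hence $J\cup\{i\}\in\mathcal F_i(h)$ if and only if $J\in\mathcal F_{i-1}(\max\{h,y_i\})$.

Minimizing over the two alternatives gives (2). ∎

Fix an integer $U\ge1$ and evaluate (2) for $i=1,\dots,n$, all $h$, and $0\le x\le U$. Each entry takes constant time. From each finite entry $f_n(0,x)$, trace the choices back in $n$ steps to obtain a cheapest ideal of size $x$. Among these at most $U+1$ candidates and the empty ideal, return a feasible one of largest weight. We call this algorithm $\mathcal A(a,c,U)$. It runs in $O(n^2U)$ time.

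From now on $I^*$ denotes an optimal solution of the POK instance.

**Theorem 2.1** *POK on a 2-dimensional order can be solved exactly in $O(n^2W)$ time if the weights are integers and $W\ge1$. It can be solved exactly in $O(n^2b)$ time if the processing times and $b\ge1$ are integers.*

*Proof.* Run $\mathcal A(w,p,W)$ in the first case and $\mathcal A(p,-w,b)$ in the second. In both cases $a(I^*)\le U$, so some candidate $I$ has $a(I)=a(I^*)$ and $c(I)\le c(I^*)$. In both cases this gives $p(I)\le p(I^*)\le b$ and $w(I)\ge w(I^*)$. ∎

### 2.2 Rounding the weights

Let $0<\varepsilon<1$; for $\varepsilon\ge 1$ the empty ideal suffices. A job $j$ lies in some feasible ideal exactly when $\sum_{i\preceq j}p_i\le b$. Let $M$ be the largest weight of such a job, with $M=0$ if there is none. It can be computed in $O(n^2)$ time, and

$$M\le \mathrm{OPT}\le nM.$$

If $M=0$, return the empty ideal. Otherwise set

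$$K=\varepsilon M/n,\qquad a_j=\lfloor w_j/K\rfloor,\qquad U=\lceil n^2/\varepsilon\rceil,$$

and run $\mathcal A(a,p,U)$. Since $a(I^*)\le \mathrm{OPT}/K\le U$, some candidate $I$ has $a(I)=a(I^*)$ and $p(I)\le p(I^*)\le b$. Its weight satisfies

$$w(I)\ \ge\ Ka(I)\ =\ Ka(I^*)\ \ge\ \mathrm{OPT}-nK. \tag{3}$$

Here $nK=\varepsilon M\le\varepsilon\,\mathrm{OPT}$, and the running time is $O(n^2U)=O(n^4/\varepsilon)$. This completes the proof of the theorem of Kolliopoulos and Steiner.

**Theorem 2.2** *For every POK instance on a 2-dimensional order and every $\varepsilon\in(0,1)$, an ideal $I$ with $p(I)\le b$ and $w(I)\ge(1-\varepsilon)\mathrm{OPT}$ can be computed in $O(n^4/\varepsilon)$ time.*

## 3 A faster implementation

Recurrence (2) applies one operation to all heights $h<y_i$ and another to all heights $h\ge y_i$. It can therefore be evaluated with the standard technique of deferred updates in a balanced tree (compare [10]). Assume $n\ge2$.

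**Lemma 3.1** *Given $L_1$ and $L_2$, algorithm $\mathcal A(a,c,U)$ can be implemented in $O(nU\log n)$ time.*

*Proof.* A *row* is a function $T:\{0,\dots,U\}\to\mathbb R\cup\{+\infty\}$, read as $+\infty$ at negative arguments. A *shift* $\sigma$ is given by an integer $\alpha\ge0$ and a real $\gamma$, and acts by $(\sigma T)(x)=\gamma+T(x-\alpha)$. Shifts compose by adding their parameters.

Let $\sigma_i$ be the shift with parameters $a_i,c_i$, and let $R_i=\sigma_if_{i-1}(y_i,\cdot)$. By (2), job $i$ changes the row $T=f_{i-1}(h,\cdot)$ as follows:

$$T\mapsto\min\{T,R_i\}\quad\text{if } h<y_i,\qquad\qquad T\mapsto\sigma_iT\quad\text{if } h\ge y_i. \tag{4}$$

Call a map $T\mapsto\min\{\sigma T,R\}$ an *update*, and store it as the pair $(\sigma,R)$. The identity and both maps in (4) are updates. The update $(\sigma,R)$ followed by $(\sigma',R')$ is the update $(\sigma'\sigma,\min\{\sigma'R,R'\})$. So one update can be appended to another in $O(U)$ time.

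Take a balanced binary tree with leaves $0,\dots,n$ from left to right. Each node stores an update, initially the identity. The invariant is that the current row for height $h$ is obtained from $f_0(h,\cdot)$ by applying the updates on the path from leaf $h$ to the root, in that order.

To process job $i$, descend from the root to leaf $y_i$. At each internal node on the way, append its update to those of its two children and reset it to the identity. This preserves the invariant, and $R_i$ can now be computed from the update at leaf $y_i$.

Next, append the first map in (4) at every left sibling of a node on the path. Append the second at every right sibling and at leaf $y_i$. The subtrees of these two groups of nodes partition the leaves $h<y_i$ and $h\ge y_i$, respectively. All proper ancestors of these nodes hold the identity, so the invariant now holds for the rows $f_i(h,\cdot)$. Each job takes $O(U\log n)$ time, and at the end we read off $f_n(0,\cdot)$.

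For the traceback it is enough to keep $R_1,\dots,R_n$. Suppose we are at $(i,h,x)$ and know the finite value $v=f_i(h,x)$. If $h\ge y_i$ or $R_i(x)=v$, take job $i$ and move to $(i-1,\max\{h,y_i\},x-a_i)$ with value $v-c_i$. Otherwise leave job $i$ and move to $(i-1,h,x)$ with value $v$. This follows (2) and recovers each candidate in $O(n)$ time. ∎

**Theorem 3.1** *Consider POK on a 2-dimensional order given by $L_1$ and $L_2$. Under the respective integrality assumptions of Theorem 2.1, it can be solved exactly in $O(nW\log n)$ and $O(nb\log n)$ time. For arbitrary nonnegative data and $\varepsilon\in(0,1)$, a feasible ideal of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in $O(n^2\log n\,(\log n+1/\varepsilon))$ time.*

*Proof.* The exact bounds follow from Lemma 3.1 and the proof of Theorem 2.1.

For the approximation we first estimate $\mathrm{OPT}$ by coarse runs, a familiar device (see, e.g., [2]). As before we may assume $M>0$. Suppose we know a number $V\ge\mathrm{OPT}$, and let $\delta\in(0,1)$. Round as in Section 2.2, but with $K=\delta V/n$ and $U=\lceil n/\delta\rceil$. We still have $\mathrm{OPT}/K\le U$. By (3) and Lemma 3.1, we obtain a feasible ideal of weight at least $\mathrm{OPT}-\delta V$ in $O((n^2/\delta)\log n)$ time.

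Start with $V=nM$ and $\delta=1/4$. If the returned ideal weighs less than $V/4$, then $\mathrm{OPT}<V/2$, so we halve $V$ and repeat. Since $V\ge\mathrm{OPT}\ge M$ throughout, there are at most $\log_2n$ halvings. When the process stops, $V\le4\,\mathrm{OPT}$. One more run, with $\delta=\varepsilon/4$, gives weight at least $(1-\varepsilon)\mathrm{OPT}$. The coarse runs take $O(n^2\log^2n)$ time in total, and the last run takes $O((n^2/\varepsilon)\log n)$ time. ∎

## References

[1] R. Bellman. *Dynamic Programming.* Princeton University Press, 1957.

[2] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17:36–42, 1992.

[3] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468, 1975.

[4] D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8:1–14, 1983.

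[5] S. G. Kolliopoulos and G. Steiner. Partially ordered knapsack and applications to scheduling. *Discrete Applied Mathematics*, 155:889–897, 2007. Extended abstract in *Proceedings of ESA 2002*, LNCS 2461, pages 612–624.

[6] E. L. Lawler. Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research*, 4:339–356, 1979.

[7] R. M. McConnell and J. P. Spinrad. Modular decomposition and transitive orientation. *Discrete Mathematics*, 201:189–241, 1999.

[8] J. Spouge, H. Wan, and W. J. Wilbur. Least squares isotonic regression in two dimensions. *Journal of Optimization Theory and Applications*, 117:585–605, 2003.

[9] G. Steiner. Single machine scheduling with precedence constraints of dimension 2. *Mathematics of Operations Research*, 9:248–259, 1984.

[10] Q. F. Stout. Isotonic regression via partitioning. *Algorithmica*, 66:93–112, 2013.

[11] T. Ueckerdt. CAT-generation of ideals. arXiv:1011.3373, 2010.
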